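# The Noise Threshold for Clustering Balance in Signed Network Formation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the signed network formation game of Cisneros-Velarde and Bullo on a complete network of $n$ agents whose players make logit errors. The stationary law weights each network by $e^{-\beta\mathcal C}$, where $\mathcal C$ counts the triads with exactly one negative edge. We prove that, as $n\to\infty$, the stationary probability of exact clustering balance passes from $0$ to $1$ at
$$\beta_n^*=\frac16\log\frac{3n\log^2 n}{4e}+o(1),$$
in a window of width $1/n$ with a logistic profile. Below the window, if $\beta$ is bounded away from zero, almost no agent belongs to a faction. The constant $1/6$ also governs the dynamics at $\beta=b\log n$, started with $\mathcal C=O(n)$. For fixed $b>1/6$, the time-averaged expected fraction of agents outside factions falls below any given constant in polynomial time. For fixed $0<b<1/6$, from some such starts, almost all agents stay outside factions for time $n^{\Omega(n)}$.

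## 1 Introduction

### 1.1 Problem description

A complete signed network has *clustering balance* if its agents split into factions, with friendship inside each faction and enmity between factions. Davis (1967) showed that this holds exactly when no triad has one negative and two positive edges. The older notion of *structural balance* (Heider, 1946; Cartwright and Harary, 1956) also forbids all-negative triads and allows at most two factions.

Cisneros-Velarde and Bullo (2019) proposed a game to explain how clustering balance arises. Each pair of agents chooses the sign of its relationship so as to reduce the number $\mathcal C$ of forbidden triads. Their simulations of exact best responses nearly always end in balance. They conclude that their model does not need the random errors used by van de Rijt (2011).

Real agents do err, so an explanation of factions must also tolerate errors. For a fixed population, vanishing logit noise selects the minimizers of the potential (Blume, 1993), which here are the balanced networks. That argument says nothing about a large population at a given noise level. We ask how much noise the game can tolerate, and what replaces factions when there is too much.

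### 1.2 Statement of contribution

Our first contribution is the threshold $\beta_n^*$ for the stationary law, together with the shape of the transition (Theorem 3.1). The threshold diverges with $n$, so no fixed noise level sustains clustering balance in a large network.

Our second contribution describes the stationary network below the threshold, for $\beta$ bounded away from zero (Theorem 3.2). Factions do not degrade gradually. Either every agent belongs to one or almost none does. In the second case the friendship graph is nearly regular, and nearly all pairs of friends of a typical agent are enemies.

Our third contribution concerns time (Theorems 4.1 and 4.2). For $\beta=b\log n$ and initial networks with $\mathcal C=O(n)$, the value $b=1/6$ separates polynomial from superexponential worst-case time to approximate balance. For $b>1/6$ and independent initial signs with positive density below $2/3$, we obtain a quasi-polynomial bound. Both upper bounds are for time averages.

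The constant has a simple origin. There are $n^{(1+o(1))n}$ balanced networks. There are $n^{(3/2+o(1))n}$ networks in which everyone has three friends, and they have $\mathcal C\le 3n$. The two families have comparable weight near $\beta=\frac16\log n$. The difficulty is to show that no other family, such as overlapping or imperfect cliques, does better. Our main tool is a counting inequality valid for all graphs (Lemma 3.2).

We now compare with earlier work. For structural balance, dynamics and energy landscapes were studied by Antal et al. (2005) and Marvel et al. (2009), and thermal noise by Shojaei et al. (2019), among others. Section 5.1 shows that structural balance tolerates far more noise than clustering balance.

Our stationary law is an exponential random graph model. Chatterjee and Diaconis (2013) analyze such models in the dense regime, which corresponds to $\beta$ of order $1/n$. Bhattacharya et al. (2026) treat our statistic, the induced wedge, in that regime. Dense limits cannot detect our transition, because both phases have vanishing edge density.

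Closest in spirit are Chakraborty et al. (2021, 2024). They tilt a sparse Erdős–Rényi graph by the number of vertices in triangles and find a transition at strength $\frac13\log n$. Their statistic and reference measure differ from ours, in which sparsity is not imposed and the ordered phase has cliques of unbounded size.

Finally, our dynamic analysis uses the principle of *locally stationary distributions* of Liu et al. (2024). The estimates that apply it to this game are proved here.

## 2 Preliminary modeling

We identify a complete signed network on $[n]=\{1,\dots,n\}$ with its graph $G$ of positive edges. We write $\Gamma(v)$ for the set of friends of $v$, and put $d_v=|\Gamma(v)|$ and $\Gamma[v]=\Gamma(v)\cup\{v\}$. A *triangle* is an all-positive triad. Logarithms are natural, and *whp* means with probability tending to one as $n\to\infty$.

**Definition 2.1 (Dissonance).** A triad is *dissonant* if it has exactly two positive edges. Its *center* is their common endpoint. Let $\mathcal C(G)$ be the number of dissonant triads, $q_v$ the number centered at $v$, and $c_v$ the number containing $v$.

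Thus $\sum_v q_v=\mathcal C$ and $\sum_v c_v=3\mathcal C$. For $d_v\ge2$, the *clustering coefficient* of $v$ is $1-q_v/\binom{d_v}2$.

**Definition 2.2 (Factions).** A *faction* is a connected component of $G$ that is complete, possibly a single agent. Let $U(G)$ be the number of agents in no faction. The network has *clustering balance* if $U(G)=0$.

An agent $v$ lies in a faction exactly when $c_v=0$. Hence $U\le3\mathcal C$, and balance is equivalent to $\mathcal C=0$.

**Definition 2.3 (Defect).** For a vertex set $S$ in a graph $H$, the *defect* $\delta_H(S)$ is the number of nonadjacent pairs inside $S$ plus the number of edges leaving $S$.

Joining a new vertex to $S$ creates exactly $\delta_H(S)$ dissonant triads. If $K_1,\dots,K_k$ are the components of $H[S]$, then
$$\delta_H(S)=\sum_i\delta_H(K_i)+\sum_{i<j}|K_i||K_j|.\tag{1}$$

We use the following classical estimates. The number of balanced networks is the Bell number $B_n$. The sequence $\hat B_k=B_k/k!$ satisfies $\hat B_k^{1/k}\sim1/\log k$ (de Bruijn, 1958) and is log-concave (Bender and Canfield, 1996). Therefore, for $0\le m\le n$,
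$$\hat B_{n-m}\le\rho^m\hat B_n,\qquad \rho:=\hat B_{n-1}/\hat B_n\le(\hat B_n/\hat B_{2n})^{1/n}\sim\log n.\tag{2}$$
For fixed $d\ge3$ and even $n$, the number of $d$-regular graphs on $[n]$ is $\Theta\big((dn/e)^{dn/2}/d!^{\,n}\big)$ (Bender and Canfield, 1978).

## 3 Game theoretical formulation and static analysis

**Definition 3.1 (Noisy signed network formation game).** The players are the pairs $\{i,j\}$, and each chooses a sign $x_{ij}=\pm1$. Let $h_{ij}$ be the number of other agents who are friends of both $i$ and $j$, minus the number who are friends of exactly one. The payoff is $u_{ij}=x_{ij}h_{ij}$. Each player revises at the times of an independent rate-one Poisson clock. It then chooses a sign with probability proportional to $e^{\beta u_{ij}/2}$, where $\beta\ge0$.

**Remark 3.1.** As $\beta\to\infty$ we recover the influence dynamics of Cisneros-Velarde and Bullo (2019), except that ties are broken by a fair coin. Their displayed payoff contains an additional indicator. We use the payoff that matches their verbal description and their dynamics, in which common enemies are always ignored.

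Making $\{i,j\}$ positive changes $\mathcal C$ by $-h_{ij}$. The process $(G_t)$ is therefore reversible, with stationary law
$$\mu_\beta(G)=e^{-\beta\mathcal C(G)}/Z(\beta),$$
where $Z(\beta)$ is the normalizing constant. Unequal positive clock rates give the same law. We begin with three combinatorial lemmas.

**Lemma 3.1 (Connected sets).** For each $\varepsilon>0$ there is $A_\varepsilon$ such that every graph $H$ satisfies
$$\sum_Ke^{-\varepsilon\delta_H(K)}\le A_\varepsilon|V(H)|,$$
where $K$ ranges over the nonempty connected vertex sets.

*Proof.* Choose $p\in(0,1)$ with $(1-p)^3=e^{-\varepsilon/2}$, and then $s$ with $p^{2/s}\ge e^{-\varepsilon/2}$. Write $\delta=\delta_H(K)$. Since $\sum_{u\in K}|K\triangle\Gamma[u]|\le2\delta$, we can give each $K$ a root $u\in K$ with
$$j:=|K\triangle\Gamma[u]|\le2\delta/|K|.$$
Fix $u$ and consider the sets rooted at $u$. At most one has $j=0$. Each has at most $\delta$ outside neighbors.

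Retain $u$, and retain every other vertex independently with probability $p$. A given $K$ with $|K|\le s$ is the retained component of $u$ with probability at least $p^s(1-p)^\delta\ge p^se^{-\varepsilon\delta}$. These events are disjoint, so such sets contribute at most $p^{-s}$.

The remaining sets have $|K|>s$ and $j\ge1$, hence $|K|\le2\delta$ and $j\le2\delta/s$. Now retain the neighbors of $u$ with probability $1-p$ and the non-neighbors with probability $p$. The component of $u$ equals $K$ with probability at least $p^j(1-p)^{3\delta}\ge e^{-\varepsilon\delta}$. These sets contribute at most $1$. Take $A_\varepsilon=2+p^{-s}$. ∎

**Definition 3.2 (Rank).** Let $t_{uv}$ be the number of common friends of $u$ and $v$. The *rank* of $G$ is
$$R(G)=\sum_{uv\in E(G)}\frac2{2+t_{uv}}.$$

The rank of a triangle-free graph is its number of edges, while a clique on $k$ vertices has rank $k-1$.

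**Lemma 3.2 (Counting inequality).** For $\varepsilon>0$ and $x\ge\max(m,1)$,
$$\sum_{G\text{ on }[m]}x^{-R(G)}e^{-\varepsilon\mathcal C(G)}\le e^{A_\varepsilon m}.$$

*Proof.* Add the vertices in increasing order. Let $k_v$ be the number of components induced by the set $S$ of earlier neighbors of $v$, and let $k(G)=\sum_vk_v$. Given the graph $H$ on $[v-1]$, equation (1) and Lemma 3.1 give
$$\sum_Sx^{-k_v}e^{-\varepsilon\delta_H(S)}\le\prod_K\big(1+x^{-1}e^{-\varepsilon\delta_H(K)}\big)\le e^{A_\varepsilon}.$$
So the inequality holds with $k(G)$ in place of $R(G)$.

We now use a random ordering, as in the usual proof of the Caro–Wei bound. The least vertex $u$ of a component counted by $k_v$ precedes $v$ and all common neighbors of $u$ and $v$. Under a uniform relabeling, an ordered adjacent pair $(u,v)$ has this property with probability $1/(2+t_{uv})$. Thus the mean of $k$ over the relabelings of $G$ is at most $R(G)$. Average the inequality over relabelings and apply Jensen's inequality. ∎

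Call a vertex *tight* if it has degree $3$ or $4$ and lies in no triangle. Let $m_4$ be the number of tight vertices of degree $4$, and put
$$J=\sum_{v\text{ not tight}}(1+q_v).$$

**Lemma 3.3 (Rank and dissonance).** Every graph on $m$ vertices satisfies
$$R\le\sum_v\frac{d_v+q_v}{d_v+1}\le m+\frac{\mathcal C}6.\tag{3}$$
If it has no faction, then $J\le4\mathcal C$ and $R\le m+\mathcal C/6-J/600$.

*Proof.* Fix $v$, with $d=d_v$ and $q=q_v$. For $u\in\Gamma(v)$ put $y_u=d-1-t_{uv}\in[0,d-1]$, so that $\sum_uy_u=2q$. Since $y_u(d-1-y_u)\ge0$,
$$\frac1{2+t_{uv}}=\frac1{d+1-y_u}\le\frac{2+y_u}{2(d+1)}.$$
Summing over $u$ and $v$ gives the first inequality in (3).

The summand in (3) is $1+(q-1)/(d+1)$. For a tight vertex it equals $1+q/6$. Any other vertex satisfies $q(21-4d)\le25$: for $d=2,3,4,5$ use $q\le1,2,5,10$, and the other degrees are immediate. Equivalently,
$$\frac{q-1}{d+1}\le\frac q6-\frac q{150}.$$
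Let $Q=\sum_{v\text{ not tight}}q_v$, and let $m_1$ count the vertices of degree one. We obtain
$$R\le\sum_v\frac{d_v+q_v}{d_v+1}\le m+\frac{\mathcal C}6-\frac Q{150}-\frac{m_1}2.$$

Suppose there is no faction. At most $Q$ non-tight vertices have $q_v\ge1$. A vertex with $q_v=0$ and $d_v\ge2$ is an end of a dissonant triad. The center of that triad lies in a triangle, so there are at most $2Q$ such vertices. Hence $J\le4Q+m_1$, which gives the bound on $R$. Finally, $J\le m+\mathcal C\le4\mathcal C$. ∎

Define
$$w_m=\frac1{m!}\sum_{\substack{G\text{ on }[m]\\ \text{with no faction}}}e^{-\beta\mathcal C(G)},\qquad w_0=1,\qquad z=\frac{Z(\beta)}{n!}.$$
Separating the factions from the rest of the network gives
$$\mu_\beta(U=m)=w_m\hat B_{n-m}/z.\tag{4}$$
Put $\tau=n^{1/6}e^{-\beta}$, $a=\sqrt{3/(4e)}$ and $\beta_c=\frac16\log\frac{3n\log^2n}{4e}$. Then
$$a\tau^3=e^{3(\beta_c-\beta)}/\log n.\tag{5}$$
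Counting only $3$-regular or $4$-regular graphs, with one isolated vertex if $n$ is odd, gives
$$z^{1/n}\ge(1-o(1))\max\Big(a\tau^3,\ \frac2{3e}\tau^6\Big).\tag{6}$$

**Lemma 3.4 (Networks without factions).** Suppose $\log\tau=o(\log n)$, and fix $\xi,\eta>0$. For large $n$, the following hold for all $1\le m\le n$.

(i) For every $j\ge0$, the graphs with $J\ge j$ contribute at most $\big(e^{A_1+7}\max(\tau^3,\tau^6)\big)^m(en^{-1/700})^j$ to $w_m$.

(ii) If $\tau\to0$, the graphs with $m_4+J>\eta m$ contribute at most $(m/n)^{m/20}(a\tau^3/2)^m$.

(iii) If $\tau\to0$, then $w_m\le3(m/n)^{m/20}(e^\xi a\tau^3)^m$.

*Proof.* Let $G$ be a graph on $[m]$ with no faction. From the definitions,
$$|\mathcal C-3m-3m_4|\le3J,\qquad\mathcal C\le6m+J.\tag{7}$$
Put $y=\mathcal C/6-J/600$. By Lemma 3.3, $y\ge4\mathcal C/25\ge m/20$ and
$$m^{R-m}\le m^y\le n^y(m/n)^{m/20}.$$
We also have $e^{-\beta\mathcal C}=\tau^{\mathcal C}n^{-y}n^{-J/600}$. Using (7), $\tau=n^{o(1)}$ and $m^m/m!\le e^m$, we get for large $n$
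$$\frac{e^{-\beta\mathcal C}}{m!}\le(m/n)^{m/20}(e\tau^3)^m\,\tau^{3m_4}\,n^{-J/700}\,m^{-R}.\tag{8}$$
By (7) and Lemma 3.2, $\sum_Gm^{-R}e^{-J}\le e^{(A_1+6)m}$. Together with (8), this proves (i). It also proves (ii), because for those graphs
$$\tau^{3m_4}n^{-J/700}\le\omega^{\eta m}e^{-J},\qquad\omega=\max(\tau^3,en^{-1/700})\to0.$$

For (iii), take $\eta$ small and consider the graphs with $m_4+J\le\eta m$. Let $F$ consist of the edges that lie in triangles, and let $W$ be its vertex set. Let $L$ consist of the other $M$ edges, with degrees $\ell_v$. Then
$$R(G)=R(F)+M,\qquad|W|+\mathcal C(F)\le J\le\eta m,\qquad\sum_v|\ell_v-3|\le3\eta m.$$
The second relation holds because every dissonant triad of $F$ is dissonant in $G$. The third uses $q_v\ge\binom{\ell_v}2$. Also, at least $(1-\eta)m$ vertices have $\ell_v=3$.

We bound $\sum m^{-R}$ over these graphs by choosing $W$, $(\ell_v)$, $F$ and $L$ in turn.

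- At most $\eta^{-3\eta m}\big(\frac{1+\eta}{1-\eta}\big)^m$ vectors in $\mathbb Z^m$ have $\ell^1$-norm at most $3\eta m$. This bounds the number of choices of $W$, and also of $(\ell_v)$.
- Given $W$, Lemma 3.2 gives $\sum_Fm^{-R(F)}\le e^{(A_1+1)\eta m}$.
- Given $(\ell_v)$, pairing half-edges shows that the number of graphs $L$ is at most $(2M-1)!!/\prod_v\ell_v!\le\sqrt2\,(2M/e)^M6^{-(1-\eta)m}$.

Since $|2M/m-3|\le3\eta$, for $\eta$ small in terms of $\xi$ we obtain
$$\sum m^{-R}\le\sqrt2\,\big(e^\xi(3/e)^{3/2}/6\big)^m=\sqrt2\,(e^\xi a/e)^m.$$
Insert this in (8) and add the contribution bounded in (ii). ∎

The probability of balance, $B_n/Z(\beta)$, increases strictly to $1$ with $\beta$. For $n\ge4$, let $\beta_n^*$ be the value at which it equals $1/2$.

**Theorem 3.1 (Sharp threshold for clustering balance).** As $n\to\infty$,
$$\beta_n^*=\frac16\log\frac{3n\log^2n}{4e}+o(1).$$
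If $\beta=\beta(n)\ge0$ and $n(\beta-\beta_n^*)\to s\in[-\infty,\infty]$, then
$$\mu_\beta(\text{clustering balance})\to\frac1{1+e^{-3s}}.$$
Moreover, if $\beta=\beta_n^*+o(1)$, then whp either the network is balanced, or all but $o(n)$ agents have exactly three friends, who are mutual enemies.

*Proof.* Fix $\varepsilon>0$. At $\beta=\beta_c-\varepsilon$, equations (5) and (6) give
$$\mu_\beta(U=0)=\hat B_n/z\le(e^{-3\varepsilon}+o(1))^n\to0.$$
At $\beta=\beta_c+\varepsilon$, use (2), (4), (5), $z\ge\hat B_n$, and Lemma 3.4(iii) with $\xi=\varepsilon$:
$$\mu_\beta(U\ge1)\le\sum_{m=1}^nw_m\rho^m\le3\sum_{m=1}^n(m/n)^{m/20}e^{-\varepsilon m}.$$
This tends to zero by dominated convergence. Hence $\beta_n^*=\beta_c+o(1)$.

Now let $\beta=\beta_c+o(1)$ and fix $0<\eta<1/2$. Choose $\xi>0$ with $(1-\eta)^{1/20}e^{2\xi}<1$. In the same way,
$$\mu_\beta\big(1\le U\le(1-\eta)n\big)\le3\sum_{1\le m\le(1-\eta)n}\big((m/n)^{1/20}e^{2\xi}\big)^m\to0.$$
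Evaluate $m_4$ and $J$ on the part of the network outside factions. By Lemma 3.4(ii), the probability that $U>(1-\eta)n$ and $m_4+J>\eta U$ is at most $\sum_{m>n/2}(2/3)^m\to0$.

So whp either $\mathcal C=0$, or $U>(1-\eta)n$ and $m_4+J\le\eta n$. In the second case all but $2\eta n$ agents are tight of degree $3$. This proves the last assertion. By (7), the second case also implies the event $\mathcal A=\{|\mathcal C-3n|\le6\eta n\}$.

Thus $\mu_\beta(\mathcal C=0)+\mu_\beta(\mathcal A)\to1$ whenever $\beta=\beta_c+o(1)$. In particular, the ratio
$$\frac{\mu_\beta(\mathcal A)}{\mu_\beta(\mathcal C=0)}=\frac1{B_n}\sum_{G\in\mathcal A}e^{-\beta\mathcal C(G)}$$
tends to $1$ at $\beta_n^*$. For finite $s$, moving to $\beta_n^*+(s+o(1))/n$ multiplies it by $e^{-3s+O(\eta)+o(1)}$. Letting $\eta\to0$ gives the limit. Infinite $s$ follows by monotonicity. ∎

Conditioned on balance, $\mu_\beta$ is uniform on set partitions. Above the window there are therefore $(1+o(1))n/\log n$ factions whp (Harper, 1967).

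**Theorem 3.2 (Networks below the threshold).** Suppose $\beta\ge\beta_0$ for a fixed $\beta_0>0$, that $n(\beta-\beta_n^*)\to-\infty$, and that $\beta/\log n\to b\in[0,1/6]$. Under $\mu_\beta$, whp all but $o(n)$ agents satisfy the following.

(i) If $b=0$, they have $(1+o(1))\frac{\log n}{2\beta}$ friends and clustering coefficient $o(1)$.

(ii) If $b>0$, they lie in no triangle, and their number of friends is in $\big[\frac1{2b},\frac1{2b}+1\big]$.

Consequently, for every sequence $\beta(n)\ge\beta_0$, whp either $U=0$ or $U=(1-o(1))n$.

*Proof.* By Lemma 3.2 and (3), every family $\mathcal A$ of networks satisfies
$$\sum_{G\in\mathcal A}e^{-\beta\mathcal C(G)}\le e^{A_\varepsilon n}\max_{G\in\mathcal A}n^{\sum_vf(d_v,q_v)},\qquad f(d,q)=\frac{d+q}{d+1}-\frac{\beta-\varepsilon}{\log n}\,q.\tag{9}$$

*Case $b=0$.* Put $\Delta=\log n/(2\beta)$, so that $\Delta\to\infty$ and $\Delta=O(\log n)$. For any law, $\log Z$ is at least its entropy minus $\beta\,\mathbb E\mathcal C$. Independent edges of probability $\Delta/n$ give
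$$\log Z\ge\tfrac12(n-1)\Delta\log(n/\Delta)-\tfrac12\beta n\Delta^2=(1-o(1))\tfrac14\Delta n\log n.$$
Fix $0<\xi<1/2$. Take $\varepsilon=\xi\beta_0$ and $\Delta'=\Delta/(1-\xi)$, and put
$$r_v=\frac{\sqrt{2q_v}}{d_v+1}\le1,\qquad s_v=\frac{\sqrt{2q_v}}{\Delta'}.$$
Then
$$f(d_v,q_v)\le1+\frac{q_v}{d_v+1}-\frac{q_v}{2\Delta'}=1+\frac{\Delta'}4\big(r_v^2-(s_v-r_v)^2\big).$$
Comparing (9) with the lower bound on $Z$ shows that whp
$$\sum_v\big(1-r_v^2+(s_v-r_v)^2\big)\le2\xi n.$$
Since $\xi$ is arbitrary, all but $o(n)$ agents have $r_v=1-o(1)$ and $\sqrt{2q_v}\sim\Delta$. This gives (i).

*Case $0<b<1/6$.* Take $\varepsilon=1$ and let
$$\phi=\max_{d\in\mathbb N}\Big(\frac d2-b\binom d2\Big)\ge2-6b>1.$$
The maximizers are the integers in $[\frac1{2b},\frac1{2b}+1]$. If $d+1\ge2/b$, then $f\le1$ for large $n$. On the finitely many other pairs $(d,q)$, $f$ converges to a function that is affine in $q$. This limit is less than $1$ at $q=0$ and equals $\frac d2-b\binom d2$ at $q=\binom d2$.

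Hence $f\le\phi+o(1)$ uniformly. Moreover, for some $\zeta=\zeta(b)>0$, every agent violating (ii) has $f\le\phi-\zeta$. Regular graphs of a maximizing degree give $Z\ge n^{(\phi-o(1))n}$. So (9) yields, for fixed $\eta>0$,
$$Z=n^{(\phi+o(1))n},\qquad\mu_\beta\big(\text{at least }\eta n\text{ agents violate (ii)}\big)\le n^{-(\zeta\eta-o(1))n}.\tag{10}$$

*Case $b=1/6$.* We must show that almost all agents are tight. If $\beta-\beta_c\to0$, this is Theorem 3.1. Passing to subsequences, we may assume that $\beta\le\beta_c-\varepsilon$ for a fixed $\varepsilon>0$, and that $\tau$ either tends to zero or is bounded away from zero.

Fix $\eta>0$. By (4), (6) and Lemma 3.4(i), the event $J\ge\eta n$ has probability at most $n^{-(\eta/700-o(1))n}$. It remains to exclude $U=n-k$ with $k\ge\eta n$. For these $k$ we have $\hat B_k\le((1+o(1))/\log n)^k$.

If $\tau\to0$, then $\hat B_k\le(e^{-2\varepsilon}a\tau^3)^k$ by (5). Lemma 3.4(iii) with $\xi=\varepsilon\eta$ and (6) give
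$$w_{n-k}\hat B_k/z\le e^{-(\varepsilon\eta-o(1))n}.$$
If $\tau$ is bounded away from zero, Lemma 3.4(i) and (6) give
$$w_{n-k}\hat B_k/z\le e^{O(n)}(\log n)^{-\eta n}.$$
Both bounds sum to $o(1)$ over $k$, which proves (ii).

The agents described in (i) and (ii) have $q_v>0$, so they lie in no faction. The final assertion now follows from Theorem 3.1 by passing to subsequences. ∎

## 4 Dynamic analysis

A stationary law need not be observed in any reasonable time. We now show that the constant $1/6$ also decides whether factions form quickly. Throughout, $\beta=b\log n$ with $b$ fixed, and $\mu=\mu_\beta$. One unit of time contains $\binom n2$ revisions on average.

**Theorem 4.1 (Fast formation of factions).** Let $b>1/6$. There are $C,\gamma>0$, depending only on $b$, such that the following holds for large $n$. For every initial law, every integer $1\le D\le\log^3n$ and every $T\ge n^{CD^2}$,
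$$\frac1T\int_0^T\mathbb E\,U(G_t)\,dt\le Cn^{1-\gamma}+C\,\frac{n+\mathbb E\,\mathcal C(G_0)}D.$$

In particular, if $\mathbb E\,\mathcal C(G_0)=O(n)$, a large constant $D$ makes this average at most $\eta n$ in polynomial time, for any fixed $\eta>0$. This covers the all-negative network and all friendship graphs of bounded degree.

*Proof.* Put $\gamma=\frac14\min(b-\frac16,1)$, so that $e^{-\beta}\le n^{-1/6-4\gamma}$. Let $\nu$ be the law of $G_t$ at a uniform time in $[0,T]$, and let $g=\nu/\mu$. Implied constants depend only on $b$.

*Step 1: local stationarity.* Define
$$\mathcal E(g)=\sum_{\{G,G'\}}\frac{\mu(G)\mu(G')}{\mu(G)+\mu(G')}\Big(\sqrt{g(G)}-\sqrt{g(G')}\Big)^2,$$
where the sum is over networks that differ in one sign. Let $g_t$ be the density of $G_t$ with respect to $\mu$. Since $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$, the relative entropy of the law of $G_t$ decreases at rate at least $4\mathcal E(g_t)$. It starts at no more than $\log(1/\min\mu)\le n^4$. Convexity of $\mathcal E$ therefore gives $\mathcal E(g)\le n^4/T$.

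Put $k_0=\lceil2/\gamma\rceil$ and $\Lambda=\max(900,(2k_0)^3)D^2$. Say that $G'$ is *near* $G$ if it can be reached by at most $\Lambda$ flips without $\mathcal C$ exceeding $\mathcal C(G)+\Lambda$. Call $G$ *good* if $g(G')\ge g(G)/4$ for all $G'$ near $G$. Equivalently,
$$\nu(G)\le4e^{-\beta(\mathcal C(G)-\mathcal C(G'))}\nu(G').\tag{11}$$

If $G$ is not good, some flip on such a path changes $\sqrt g$ by at least $\sqrt{g(G)}/(2\Lambda)$. That flip contributes at least $n^{-b\Lambda}\nu(G)/(8\Lambda^2)$ to $\mathcal E(g)$. Each term is charged by at most $n^{2\Lambda}$ networks. For $C$ large, it follows that
$$\nu(\text{not good})\le8\Lambda^2n^{(b+2)\Lambda+4}/T\le1/n.$$

*Step 2: typical networks.* Call $G$ *typical* if it is good and has the following properties:

(a) for $j=1,2$, it has at most $n^\gamma$ factions of size $j$;

(b) $\sum_ve^{-\beta d_v}\le n^{1/2+\gamma}$;

(c) every $v$ with $1\le c_v\le D$ has $d_v\le30D$.

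We claim that $\nu(\text{not typical})=O(n^{-2\gamma})$.

If a good $G$ violates (a), merge $k_0$ factions of size $j$ into one. This gives $\Omega(n^2)$ networks near $G$, all with the same $\mathcal C$. Each arises from $O(n)$ networks $G$. Summing (11) bounds the probability by $O(1/n)$.

Suppose a good $G$ violates (b). Vertices of degree at least $3$ contribute at most $\sqrt n$ to the sum. So for some $d\le2$, the number $N_d$ of vertices of degree $d$ satisfies $N_de^{-\beta d}\ge n^{1/2+\gamma}/4$. There are at least $N_d^2/3$ ways to add an edge between two of them, and each raises $\mathcal C$ by at most $2d$. Each resulting network arises at most $3n/2$ times, since both ends of the new edge have degree at most $3$. Summing (11) bounds the probability by $O(n^{-2\gamma})$.

Suppose a good $G$ violates (c) at $v$. Exactly $c_v$ pairs are counted by $\delta_G(\Gamma[v])$. Flip one of them, say $\{i,j\}$. If it were the only such pair, $\mathcal C$ would drop by at least $d_v-1$. Each other such pair changes $h_{ij}$ by at most $2$. So $\mathcal C$ drops by at least $d_v-1-2D\ge24$, and (11) gives $\nu(G)\le4n^{-4}\nu(G')$. Each $G'$ arises at most $n^2$ times, so the probability is $O(n^{-2})$. This proves the claim.

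*Step 3: agents with little dissonance.* Let $G$ be typical and let $1\le c_v\le D$. Put $S=\Gamma(v)$ and $H=G-v$, and obtain $G'$ by deleting all edges at $v$. Then
$$\mathcal C(G)-\mathcal C(G')=\delta_H(S)\ge1.$$
The network $G'$ is near $G$, because $|S|\le30D$ and $\delta_H(S')\le\delta_H(S)+|S|^2$ for $S'\subseteq S$. Since $30D+1\le n^\gamma$, both $G'$ and $H$ satisfy (a) and (b) with the bounds doubled.

We show that every such $H$ satisfies
$$\sum_{S:\ \delta_H(S)\ge1}e^{-\beta\delta_H(S)}=O(n^{1-2\gamma}).\tag{12}$$
By Lemma 3.1, connected sets of positive defect contribute at most $e^{1-\beta}A_1n=O(n^{5/6-4\gamma})$.

Give a connected set $K$ the class $\sigma=\min(|K|,3)$. The sum of $e^{-\beta\delta_H(K)}$ over a class is

- $O(n^{1/2+\gamma})$ for $\sigma=1$, by (b);
- $O(n^{5/6})$ for $\sigma=2$, by (a) and the preceding bound;
- $O(n)$ for $\sigma=3$, by Lemma 3.1.

In each case it is at most $C'n^{\gamma+\psi(\sigma)/6}$, where $\psi(\sigma)=3\sigma-\binom\sigma2$ and $C'$ is a constant. For any classes $\sigma_1,\dots,\sigma_k$,
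$$\sum_i\psi(\sigma_i)-\sum_{i<j}\sigma_i\sigma_j=\psi\Big(\sum_i\sigma_i\Big)\le6.$$
By (1), the sets with $k\ge2$ components therefore contribute at most
$$(3C'n^\gamma)^k\,n^{1-4\gamma\binom k2}\le n\,(3C'n^{-\gamma})^k.$$
Summing over $k\ge2$ proves (12).

The pair $(G,v)$ is determined by $G'$, one of its at most $2n^\gamma$ isolated vertices, and $S$. By (11), (12) and Step 2,
$$\mathbb E_\nu|\{v:1\le c_v\le D\}|\le8n^\gamma\,O(n^{1-2\gamma})+n\,O(n^{-2\gamma})=O(n^{1-\gamma}).$$

*Step 4: agents with much dissonance.* Condition on $G_0$. Stationarity gives $\mathbb P(G_t=G)\le\mu(G)/\mu(G_0)$, and hence
$$\mathbb E\,e^{\beta\mathcal C(G_t)/2}\le e^{\beta\mathcal C(G_0)}Z(\beta/2).$$
Apply (9) at $\beta/2$ with $\varepsilon=1$. Since $(\beta/2-1)/\log n\ge1/13$ and $f$ is affine in $q$, we have $f\le\max(1,d(14-d)/26)<2$. Thus $Z(\beta/2)\le e^{A_1n}n^{2n}$. Jensen's inequality gives
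$$\mathbb E\,\mathcal C(G_t)\le2\,\mathbb E\,\mathcal C(G_0)+O(n)\quad\text{for all }t.$$
At most $3\mathcal C/D$ agents have $c_v>D$. Together with Step 3, this proves the theorem. ∎

**Corollary 4.1 (Generic initial conditions).** Fix $b>1/6$ and $0<p<2/3$. Let the initial signs be independent, each positive with probability $p$. There is $C=C(b,p)$ such that, for all $T\ge\exp(C\log^7n)$,
$$\frac1T\int_0^T\mathbb E\,U(G_t)\,dt=O(n/\log n).$$

*Proof.* Let $H_t$ consist of the initial positive edges whose clocks have not rung. Its edges are independent, with probability $p_t=pe^{-t}$. We have $G_t=H_t$ until some revision chooses the positive sign.

Fix $s>0$ with $2-2p-pe^s>0$. For large $n$, a revision chooses the positive sign with probability at most $\min(1,e^{\beta h_{ij}})\le e^{sh_{ij}}$. For some $c=c(p)>0$,
$$\mathbb E\,e^{sh_{ij}(H_t)}=\big(1-p_t(1-e^{-s})(2-2p_t-p_te^s)\big)^{n-2}\le e^{-cnp_t}.$$
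Choose $t_0=O(\log n)$ with $cnp_{t_0}=6\log n$. Then $\mathbb P(G_{t_0}\ne H_{t_0})\le n^2t_0n^{-6}$, so $\mathbb E\,\mathcal C(G_{t_0})=O(n\log^2n)$. Apply Theorem 4.1 from time $t_0$ with $D=\lfloor\log^3n\rfloor$. ∎

**Theorem 4.2 (Slow formation of factions).** Fix $0<b<1/6$ and $\eta>0$. For even $n$, let $G_0$ be a uniformly random $d$-regular graph with $d=\lceil1/(2b)\rceil$, so that $\mathcal C(G_0)=O(n)$. There is $c>0$ such that whp $U(G_t)\ge(1-\eta)n$ for all $t\le n^{cn}$.

*Proof.* There are $n^{(d/2+o(1))n}$ such graphs, each with $\mathcal C\le\binom d2n$. By the first part of (10), the initial law is at most $n^{o(n)}\mu$. By the second part, the stationary process visits $\{U<(1-\eta)n\}$ before time $T$ with probability at most $(1+n^2T)n^{-(\zeta\eta-o(1))n}$. Take $c=\zeta\eta/2$. ∎

## 5 Additional discussion and results

### 5.1 Connection to structural balance

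Suppose all-negative triads are penalized as well, so that the energy is the number of triads with negative product. Then $\beta\ge7\log n/n$ already gives exact structural balance whp.

To see this, we use the standard coning argument for coboundary expansion. If there are $k$ negative triads, some agent lies in at most $3k/n$ of them. Flipping the opposite edge in each of those triads produces structural balance. So a network at Hamming distance $j$ from balance has energy at least $jn/3$. The stationary probability of balance is therefore at least
$$(1+e^{-\beta n/3})^{-\binom n2}\to1.$$

In the noiseless simulations of Cisneros-Velarde and Bullo (2019), clustering balance is reached more reliably than structural balance. At stationarity under noise the order is reversed: clustering balance needs $\beta$ larger by a factor of order at least $n$.

### 5.2 Connection to enumeration

The constant $1/6$ also has a meaning that does not depend on the noise model. For fixed $0\le c\le6$, the number of networks with at most $cn$ dissonant triads is
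$$n^{(1+c/6+o(1))n}.$$
The upper bound follows from Lemma 3.2 and (3). For the lower bound, place a $4$-regular graph on $\lfloor cn/6\rfloor$ agents and partition the others arbitrarily into factions.

## 6 Conclusion

We have located the noise level at which the stationary law of the game loses clustering balance on a large complete network. The loss is abrupt, and the competing state is a nearly regular friendship graph with almost no clustering. The same leading constant governs the worst-case time to form factions from networks with $O(n)$ dissonant triads.

The results are asymptotic, and our error terms decay too slowly to give predictions for small networks. Three dynamic questions remain open: whether exact balance is reached in polynomial time for $b>1/6$, whether Corollary 4.1 has a polynomial-time version, and whether Theorem 4.2 holds for independent initial signs of density below $2/3$.

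## References

- T. Antal, P. L. Krapivsky and S. Redner (2005). Dynamics of social balance on networks. *Phys. Rev. E* 72, 036121.
- E. A. Bender and E. R. Canfield (1978). The asymptotic number of labeled graphs with given degree sequences. *J. Combin. Theory A* 24, 296–307.
- E. A. Bender and E. R. Canfield (1996). Log-concavity and related properties of the cycle index polynomials. *J. Combin. Theory A* 74, 57–70.
- B. B. Bhattacharya, P. Dionigi, A. Ganguly and G. Zucal (2026). Colorful exponential random graph models. arXiv:2608.31130.
- L. E. Blume (1993). The statistical mechanics of strategic interaction. *Games Econ. Behav.* 5, 387–424.
- N. G. de Bruijn (1958). *Asymptotic Methods in Analysis*. North-Holland.
- D. Cartwright and F. Harary (1956). Structural balance: a generalization of Heider's theory. *Psychol. Rev.* 63, 277–293.
- S. Chakraborty, R. van der Hofstad and F. den Hollander (2021). Sparse random graphs with many triangles. arXiv:2112.06526.
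- S. Chakraborty, R. van der Hofstad and F. den Hollander (2024). Tame sparse exponential random graphs. arXiv:2406.17390.
- S. Chatterjee and P. Diaconis (2013). Estimating and understanding exponential random graph models. *Ann. Statist.* 41, 2428–2461.
- P. Cisneros-Velarde and F. Bullo (2019). Signed network formation games and clustering balance. arXiv:1904.02902.
- J. A. Davis (1967). Clustering and structural balance in graphs. *Human Relations* 20, 181–187.
- L. H. Harper (1967). Stirling behavior is asymptotically normal. *Ann. Math. Statist.* 38, 410–414.
- F. Heider (1946). Attitudes and cognitive organization. *J. Psychology* 21, 107–112.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
- S. A. Marvel, S. H. Strogatz and J. M. Kleinberg (2009). Energy landscape of social balance. *Phys. Rev. Lett.* 103, 198701.
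- A. van de Rijt (2011). The micro-macro link for the theory of structural balance. *J. Math. Sociol.* 35, 94–113.
- R. Shojaei, P. Manshour and A. Montakhab (2019). Phase transition in a network model of social balance with Glauber dynamics. arXiv:1907.07389.
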